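\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\noindent\textit{Proof:} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{Secure (Multiple) Key-Cast from\\ Terminal Connectivity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure multiple key-cast, a source distributes keys to disjoint terminal sets over an acyclic network of noiseless unit-capacity edges. Each key must be hidden from any $\ell$ nodes other than the source and its recipients. Sayyari and Langberg achieve rate $d-\ell$ when every node is $d$-vertex connected from the source. Their guarantee for less connected intermediate nodes decays with the size of the network unless a structural condition holds.

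We remove all assumptions on intermediate nodes. If the terminals are $d$-vertex connected and $d>\ell$, then rate $c_\ell d$ is achievable with perfect secrecy, where $c_\ell=2^{-O(\ell^3\log 2\ell)}$ depends only on $\ell$. For $m$ terminal sets we also achieve rate $((d+1)e^{-\ell}-1)/\min\{m,\ell+1\}$, which is better for large $d$. A loss that is superpolynomial in $\ell$ is unavoidable: in the same model, where only the source generates randomness, some networks with $d$-vertex connected terminals admit no rate above $2de^{-\sqrt{\ell}/4}$. Thus for each fixed $\ell$ the worst-case rate is positive exactly when $d>\ell$, and is then $\Theta(d)$.
\end{abstract}

\section{Introduction}
Groups of users in a network often need a common secret key before they can encrypt, authenticate or compute together. The key has to travel through relays, some of which may pool what they see. A designer can reasonably ask that the users be well connected to the source of the key. It is much less reasonable to ask this of every relay.

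This work considers that problem in the network coding model of \cite{LE0,LE,SL}. Delivering one key to all terminals is called \emph{key-cast}, and delivering a key to each of $m$ terminal sets is called \emph{multiple key-cast}. The eavesdropper observes up to $\ell\ge1$ nodes. Suppose that each terminal has $d>\ell$ vertex-disjoint paths from the source. Serving the terminals one at a time by secret sharing along these paths, as in \cite{DDWY}, gives rate $d-\ell$ divided by the number of terminals. We ask what rate can be guaranteed regardless of the size and shape of the network.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:lem} proves the lemmas we need. Section~\ref{sec:large} shows that terminal connectivity cannot guarantee a rate above $\lfloor d/2\rfloor$ or above $2de^{-\sqrt\ell/4}$, even for $m=1$. It then gives a code of rate at least
\[
\frac{(d+1)e^{-\ell}-1}{\min\{m,\ell+1\}} .
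\]
For $m=\ell=1$ the two bounds differ by a factor tending to $e/2$. Section~\ref{sec:all} contains the main result, Theorem~\ref{thm:main}: rate $c_\ell d$, with $c_\ell=2^{-O(\ell^3\log2\ell)}$, is achievable for \emph{every} $d>\ell$. That section also treats several sources, and improves the rate of \cite{SL} under the structural condition used there.

We do not determine the exact dependence on $\ell$. Our codes are designed with knowledge of the topology, and we make no attempt to keep their blocklength small.

\subsection{Relation to prior works}
\paragraph{Previous results on (multiple) key-cast}
Langberg and Effros \cite{LE} obtain unit rate for $\ell=1$ when terminals have two vertex-disjoint paths and all other nodes have two edge-disjoint paths from the source. In \cite{LE2} they characterize when some positive rate is possible against one eavesdropping node.

The closest work is that of Sayyari and Langberg \cite{SL}. Their Theorem~1 gives rate $d-\ell$ when all nodes are $d$-vertex connected. Call the nodes that fail this condition \emph{partially-connected}, and let $\hat d$ be the least connectivity of a node. If the terminals are $d$-vertex connected and no $d$-vertex connected node has more than $z\le d-\ell$ partially-connected parents, their Theorem~2 gives rate
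\begin{equation}\label{eq:SL}
\frac{d-\ell-z+1}{d(d-\hat d)+1},
\end{equation}
which is below $1$ whenever $\hat d<d$. Their Corollary~3 drops the condition on parents, but adds at least $1$ to the denominator for each node that violates it. The sequel \cite{SL2} treats active adversaries and uses a structural condition of the same kind. Our guarantee needs no such condition, does not decay with the network, and grows linearly in $d$. On small networks with large $\ell$, the size-dependent bounds can still be larger than $c_\ell d$.

\paragraph{Secure network coding and regenerating codes}
The schemes of \cite{LE,SL} descend from the secret dissemination protocol of Shah, Rashmi and Ramchandran \cite{SRR}, which uses the symmetric matrices of product-matrix codes \cite{RSK}; see also Blom \cite{Blom}. The shares in Section~\ref{sec:all} come from a tensor power of the $2\times2$ case. The code in Section~\ref{sec:large} applies the wiretap argument of Cai and Yeung \cite{CY} after limiting the input of each relay, and its cut computation is in the spirit of \cite{Dim}.

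\paragraph{Separators and matroids}
We describe vertex cuts through the matroid of Perfect and Mason \cite{Per,Mas}. The entry sets of its flats are the closest cuts used by Kratsch and Wahlstr\"om \cite{KW}. The branching in Lemma~\ref{lem:wit} follows Marx's enumeration of important separators \cite{Marx}, and Lemma~\ref{lem:color} is inspired by the random sampling of such separators due to Marx and Razgon \cite{MR}.

\section{System Model}\label{sec:model}
\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ and measure entropy in symbols of $\F$. The network is a finite directed acyclic graph with unit-capacity edges, possibly parallel. The source $s$ has no incoming edges. The terminals have no outgoing edges and are partitioned into sets $\T_1,\dots,\T_m$. All other nodes are \emph{relays}.

\paragraph{Key-Codes}
As in \cite{SL}, only the source generates randomness. In a key-code of blocklength $n$, each edge carries $n$ symbols of $\F$, computed from the information $X_v$ available at its tail $v$. For $v\neq s$, this is everything that $v$ receives. A code is \emph{linear} if the source draws a uniform vector and all encoders and decoders are linear. We take $q$ as large as needed. This loses nothing, since a code over an extension field is a code of the same rate over the base field.

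\paragraph{Secure (Multiple) Key-Cast}
Every terminal in $\T_i$ must decode a key $K_i$ without error. For each set $\beta$ of at most $\ell$ nodes that avoids $\{s\}\cup\T_i$, we require
\[
I\big(K_i;(X_v)_{v\in\beta}\big)=0 .
\]
In particular, $\beta$ may contain terminals of other sets.

\begin{definition}[Key-Rate]
The rate of a key-code is $\min_i H(K_i)/n$.
\end{definition}

\begin{definition}[$d$-Vertex Connected]
A node $v$ is $d$-vertex connected from $s$ if there are $d$ paths from $s$ to $v$, no two of which share an edge or an internal node.
\end{definition}

\paragraph{Roots and flats}
When constructing codes, we discard nodes not reachable from $s$ and subdivide each edge leaving $s$ by a new node, called a \emph{root}. The source simulates the roots, so it may give them any amount of information. The original edge carries the output of its root. Let $\W$ be the set of roots and relays, and let $\Pa(v)$ be the set of parents of $v$ after the subdivision.

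A set $C\subseteq\W$ \emph{separates} $A\subseteq\W$ if it meets every path from a root to $A$, including paths of length zero. Let $r(A)$ be the largest number of vertex-disjoint paths from roots to $A$. By Menger's theorem, $r(A)$ is the least size of a set separating $A$. The function $r$ is the rank function of a matroid on $\W$ \cite{Per,Mas}, and we write $\cl$ for its closure. A \emph{flat} is a set $F$ with $\cl(F)=F$. Every single node has rank $1$, and a $d$-vertex connected relay or terminal $v$ has $r(\Pa(v))\ge d$.

\begin{definition}[Entry set]
The entry set $\partial F$ of a flat $F$ consists of the nodes of $F$ that are roots or have a parent outside $F$.
\end{definition}

\section{Preliminary Lemmas}\label{sec:lem}
The first three lemmas are algebraic. The other four concern flats and lead to the random coloring used in Section~\ref{sec:all}. A \emph{common-key code} is a linear code in which all terminals decode one uniform key that is independent of the view of any $\ell$ relays.

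\begin{lemma}\label{lem:multi}
A common-key code of rate $R$ yields a secure multiple key-cast code of rate $R/\mu$, where $\mu=\min\{m,\ell+1\}$.
\end{lemma}
\begin{pf}
Draw independent source vectors $\bs x_0,\dots,\bs x_{\mu-1}$. Choose distinct $\lambda_1,\dots,\lambda_m\in\F$ and put $\bs x^{(i)}=\sum_j\lambda_i^j\bs x_j$. An edge into a relay carries its messages for all $\mu$ source vectors. An edge into $\T_i$ carries only its message for $\bs x^{(i)}$, which its tail can compute by linearity. Let $K_i$ be the key for $\bs x^{(i)}$.

An eavesdropped set $\beta$ avoiding $\T_i$ meets at most $\mu-1$ terminal sets. Choose $J\subseteq[m]$ of size $\mu$ containing their indices and $i$. The vectors $\bs x^{(j)}$, $j\in J$, are an invertible transform of the source vectors, so they are independent and uniform. The view of $\beta$ is a function of the $\bs x^{(j)}$ with $j\in J\setminus\{i\}$ and of what the relays in $\beta$ would see on input $\bs x^{(i)}$. These are jointly independent of $K_i$.
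\end{pf}

The next lemma is the standard linear extractor; cf.\ \cite{Chor}.

\begin{lemma}\label{lem:ext}
Let $(\kappa_j,Y_j)$, $j\in[N]$, be independent pairs with $\kappa_j\in\F^b$. Suppose that for at least $k$ indices, $\kappa_j$ is uniform and independent of $Y_j$. If any $k$ rows of $\bs G\in\F^{N\times k}$ are independent, then $[\kappa_1,\dots,\kappa_N]\bs G$ is uniform and independent of $(Y_1,\dots,Y_N)$.
\end{lemma}
\begin{pf}
Fix $k$ such indices. Condition on all $Y_j$ and on the other $\kappa_j$. The output is then a bijective affine image of $k$ independent uniform vectors.
\end{pf}

A \emph{coloring} $\chi$ assigns colors from $[\ell]$ to some of the nodes of $\W$. A set is \emph{rainbow} if all of its nodes are colored and their colors are distinct.

Fix distinct $\alpha_v\in\F$ for $v\in\W$. Let $\Theta$ be uniform in $(\F^3)^{\otimes\ell}$ and let $\kappa$ be its $(3,\dots,3)$ entry. Write $\bs A^{[i]}$ for the matrix $\bs A$ acting on the $i$th tensor factor. The \emph{share} of a colored node $v$ is
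\[
y_v=\bs S_v^{[\chi(v)]}\Theta,\qquad
\bs S_v=\begin{bmatrix}1&\alpha_v&0\\0&1&\alpha_v\end{bmatrix}.
\]

\begin{lemma}\label{lem:share}
Let $a\ne b$ be nodes of the same color.
\begin{enumerate}
\item[(a)] The shares $y_a,y_b$ determine $\Theta$.
\item[(b)] For any colored $v$, there are a linear function of $y_a$ and a linear function of $y_b$ that together determine $y_v$ and are both determined by $y_v$.
\end{enumerate}
Moreover, the shares of any rainbow set are jointly independent of $\kappa$.
\end{lemma}
\begin{pf}
The kernel of $\bs S_v$ is spanned by $\bs z_v=(\alpha_v^2,-\alpha_v,1)^T$. Hence $\bs S_a$ stacked on $\bs S_b$ has rank $3$, which gives (a).

For (b), let $i=\chi(v)$ and $j=\chi(a)$. If $i\ne j$, use
\[
\bs S_v^{[i]}y_w=\bs S_w^{[j]}y_v,\qquad w\in\{a,b\}.
\]
These determine $y_v$ by the same rank property. If $i=j$, note that $(1,\alpha_v)\bs S_w=(1,\alpha_v+\alpha_w,\alpha_v\alpha_w)$ is symmetric in $v$ and $w$. So we may use
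\[
(1,\alpha_v)^{[i]}y_w=(1,\alpha_w)^{[i]}y_v,\qquad w\in\{a,b\},
\]
which determine $y_v$ because $\alpha_a\neq\alpha_b$.

Given a rainbow set, form the product tensor whose $i$th factor is $\bs z_v$ if the set has a node $v$ of color $i$, and is $(0,0,1)^T$ otherwise. Adding $\lambda$ times this tensor to $\Theta$ fixes all shares of the set and adds $\lambda$ to $\kappa$. The last assertion follows.
\end{pf}

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] If $C$ separates $A$, then $A\subseteq\cl(C)$. In particular, $v\in\cl(\Pa(v))$ for every relay $v$.
\item[(b)] For every flat $F$, the set $\partial F$ separates $F$ and is a basis of $F$.
\item[(c)] For every $A\subseteq\W$ there are $r(A)$ disjoint paths from $\partial\cl(A)$ to $A$ that lie inside $\cl(A)$.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) Every set separating $C$ separates $C\cup A$. Hence $r(C\cup A)=r(C)$.

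(b) The first node of $F$ on a path from a root is in $\partial F$, so $\partial F$ separates $F$. Let $S$ separate $F$ with $|S|=r(F)$. By (a), $F\subseteq\cl(S)$, and comparing ranks shows that $S$ is a basis of $F$. Every root in $F$ belongs to $S$. If $v\in F$ has a parent $w\notin F$, then by (a) some path from a root to $w$ avoids $S$, which forces $v\in S$. Thus $\partial F\subseteq S$, and equality holds by minimality of $S$.

(c) Take $r(A)$ disjoint paths from roots to $A$. By (b), each contains exactly one node of $\partial\cl(A)$. After that node it stays in $\cl(A)$, since returning would require a second entry node.
\end{pf}

A flat of small rank may contain arbitrarily long paths. We next attach to each node a short list of flats, so that a few flats account for all nodes on such a path.

Give the roots \emph{time} $0$, and give the relays distinct positive integer times in topological order. For an integer $\sigma\ge0$, call a flat \emph{$\sigma$-closed} if each of its nodes of time greater than $\sigma$ has all its parents in the flat. The set $\W$ is $\sigma$-closed, and so is an intersection of $\sigma$-closed flats. Hence there is a smallest $\sigma$-closed flat $G_\sigma(v)$ containing $v$. Define
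\[
\Sigma(v)=\{G_\sigma(v):\ \sigma\ge0,\ r(G_\sigma(v))\le\ell\}.
\]

\begin{lemma}\label{lem:sig}
For all $v\in\W$, we have $|\Sigma(v)|\le\ell$ and $\cl(\{v\})\in\Sigma(v)$. If $Q$ is a path inside a flat $F$ of rank at most $\ell$, then some family of at most $\ell^2$ flats contained in $F$ includes a member of $\Sigma(v)$ for every $v$ on $Q$.
\end{lemma}
\begin{pf}
As $\sigma$ grows, the flats $G_\sigma(v)$ decrease to $\cl(\{v\})$. Distinct flats in a chain have distinct ranks, which proves the first statement.

For $v\in F$, let $S$ consist of the nodes of $\partial F$ whose time is at most that of $v$. This set separates $\{v\}$, so it is nonempty and $v\in\cl(S)\subseteq F$. Let $\sigma(v)$ be the largest time in $S$. Each node of $S$ is a root or has a parent outside $F$, so $S\subseteq\partial\cl(S)$. By Lemma~\ref{lem:flat}(b), equality holds. Thus $\cl(S)$ is $\sigma(v)$-closed. It follows that $G_{\sigma(v)}(v)$ is contained in $F$ and belongs to $\Sigma(v)$.

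Along $Q$, the value $\sigma(v)$ is nondecreasing and takes at most $|\partial F|\le\ell$ values. Suppose that $v\to w$ is an edge of $Q$ with $\sigma(v)=\sigma(w)=\sigma$. The time of $w$ exceeds $\sigma$, so $v\in G_\sigma(w)$ and hence $G_\sigma(v)\subseteq G_\sigma(w)$. Each value of $\sigma$ therefore contributes a chain of at most $\ell$ flats $G_{\sigma(v)}(v)$.
\end{pf}

\begin{lemma}\label{lem:wit}
For each relay $v$ there is a list of at most $\ell!$ pairs $(F,\Pi)$ with the following properties. In each pair, $F\supseteq\Pa(v)$ is a flat of rank at most $\ell$, and $\Pi$ is a set of $r(F)$ disjoint paths inside $F$. If $C$ separates $\Pa(v)$ and $|C|\le\ell$, then for some listed pair, $C$ meets every path of $\Pi$.
\end{lemma}
\begin{pf}
For each $A\subseteq\W$, fix paths $\Pi_A$ as in Lemma~\ref{lem:flat}(c). A \emph{move} replaces $A$ by $A\cup\Pa(w)$ for a relay $w\in\partial\cl(A)$. A move strictly increases the rank, and at most $k$ moves are available at rank $k$. List $(\cl(A),\Pi_A)$ for each $A$ of rank at most $\ell$ obtained from $\Pa(v)$ by zero or more moves. A sequence of moves is specified by recording, for each $k<\ell$, the move made at rank $k$, if any. So the list has at most $\prod_{k=1}^{\ell-1}(k+1)=\ell!$ pairs.

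Given $C$, start from $A=\Pa(v)$ and maintain that $C$ separates $A$, which implies $r(A)\le\ell$. Suppose that $C$ misses a path of $\Pi_A$, and let $w$ be its first node. Then $w$ is not a root and $C$ separates $\Pa(w)$, since otherwise a path from a root to $A$ would avoid $C$. Make the move at $w$. The process ends, and then $C$ meets every path of $\Pi_A$.
\end{pf}

\begin{lemma}\label{lem:color}
Let $p_\ell=\frac14(2\ell^5\ell!)^{-\ell^2}$. There is a random coloring $\chi$, with rational probabilities, that has the following property. For every flat $F_0$ with $\partial F_0=\{v_1,\dots,v_k\}$ and $k\le\ell$, with probability at least $p_\ell$,
\begin{enumerate}
\item[(i)] $\partial F_0$ is rainbow, and
\item[(ii)] for every relay $v_j\in\partial F_0$, no rainbow set separates $\Pa(v_j)$.
\end{enumerate}
\end{lemma}
\begin{pf}
Put $N=2\ell^5\ell!$. For each flat $G$ of rank at most $\ell$ and each color $i$, switch the pair $(G,i)$ \emph{on} independently with probability $1/N$. Give $v$ the least color $i$ such that $(G,i)$ is on for all $G\in\Sigma(v)$. If there is none, leave $v$ uncolored.

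Fix $F_0$. Apply Lemma~\ref{lem:sig} to every path of every pair listed in Lemma~\ref{lem:wit} for the relays among $v_1,\dots,v_k$. Let $\mathcal H$ consist of the resulting flats and the flats $\cl(\{v_j\})$. Then
\[
|\mathcal H|\le \ell\cdot\ell!\cdot\ell\cdot\ell^2+\ell\le N/\ell .
\]
Consider the event that
\begin{itemize}
\item $(G,i)$ is on whenever $i\le k$ and $G\in\Sigma(v_i)$, and
\item $(G,i)$ is off for $G\in\mathcal H$, unless $i\le k$ and $v_i\in G$.
\end{itemize}
Every flat in $\Sigma(v_i)$ contains $v_i$, so the two requirements concern different pairs. They involve at most $\ell^2$ and $N$ pairs, respectively. The event thus has probability at least $N^{-\ell^2}(1-1/N)^N\ge p_\ell$. Assume that it occurs.

Since $\partial F_0$ is independent, $v_i\notin\cl(\{v_j\})$ for $i\ne j$. Hence $(\cl(\{v_j\}),i)$ is off for all colors $i\neq j$, and $\chi(v_j)=j$. This proves (i).

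Suppose that a rainbow set $C$ separates $\Pa(v_j)$. As $|C|\le\ell$, it meets all paths of a pair $(F,\Pi)$ listed for $v_j$. These paths are disjoint, so at least $r(F)$ different colors appear on them. Let $w$ be a node of color $i$ on one of the paths. Some $G\in\mathcal H\cap\Sigma(w)$ is contained in $F$. The pair $(G,i)$ is on, so $i\le k$ and $v_i\in G\subseteq F$.

Therefore $F$ contains $r(F)$ nodes of the independent set $\partial F_0$. They span $F$, and so $\Pa(v_j)\subseteq F\subseteq F_0$. This contradicts $v_j\in\partial F_0$ and proves (ii).
\end{pf}

\section{Networks with $d$-vertex connected terminals}\label{sec:large}
We begin with a converse. It shows that the rate $d-\ell$ of \cite[Theorem~1]{SL} does not extend to arbitrary relays, even with nonlinear codes. We then show that a rate linear in $d$ does extend, once $d$ is large compared with $e^\ell$.

\begin{theorem}[Converse]\label{thm:conv}
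Let $d>\ell\ge1$ and $L\ge1$ be integers, and let $\epsilon>0$. There is a network with one terminal set, all of whose terminals are $d$-vertex connected from $s$, on which every secure key-code has rate
\begin{equation}\label{eq:conv}
R\le\epsilon+\Big\lfloor\frac d{2^L}\Big\rfloor+d\Big(1-\frac1{2L}\Big)^{\ell}.
\end{equation}
On the network for $L=1$, we also have $R\le\epsilon+\lfloor d/2\rfloor$.
\end{theorem}

Taking $L=\lceil\sqrt\ell\rceil$ and $\epsilon$ small gives $R\le2de^{-\sqrt\ell/4}$. Taking $L=\lfloor\log_2 2d\rfloor$ gives $R\le\epsilon+de^{-\ell/(2\log_22d)}$.

\begin{pf}
\paragraph*{Step 1 (the network)}
We build a tree of $d$-tuples of relays, of depth $D=L(\lceil d/\epsilon\rceil+1)$. The top tuple consists of $d$ relays, each fed by one edge from $s$.

Let $\bs a=(a_1,\dots,a_d)$ have depth less than $D$. For each nonempty $J\subseteq[d]$, add a \emph{mixer} $c(\bs a,J)$ with one edge from each $a_i$, $i\in J$. Add also a relay $c'(\bs a,J)$ fed by one edge from this mixer. For each $E\subseteq[d]$, the tuple $\bs a$ has a child whose $i$th coordinate is $a_i$ for $i\in E$ and is $c'(\bs a,E\cup\{i\})$ for $i\notin E$.

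Attach to every tuple a terminal with one edge from each coordinate. Disjoint paths to a tuple extend to disjoint paths to any child, so all terminals are $d$-vertex connected.

\paragraph*{Step 2 (a stable tuple)}
Fix a code of blocklength $n$. Write $h=H/n$, and let a node inside $h$ stand for what it receives. Each coordinate of a tuple has one incoming edge, so $h(a_i)\le1$ and $h(\bs a)\le d$. A tuple determines all its descendants and their mixers.

Start at the top tuple. While some descendant $L$ levels down has entropy smaller by more than $\epsilon$, move to it. There are fewer than $d/\epsilon$ moves. We reach a tuple $\bs a$ of depth at most $D-L$ such that
\begin{equation}\label{eq:stable}
h(\bs a\mid\bs a')\le\epsilon
\end{equation}
for every descendant $\bs a'$ that is $L$ levels down.

Let $\mathcal M$ be the set of mixers of $\bs a$ and of its descendants. For $Z\subseteq\mathcal M$, put
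\[
\psi(Z)=h(\bs a\mid Z),\qquad \eta(Z)=\max_{c\in\mathcal M}h(c\mid Z).
\]

\paragraph*{Step 3 (some mixer sees much of what is left)}
Let $k_1,\dots,k_{L+1}\ge0$ be integers with sum $d$, and let $\Lambda\ge1$ be at least $\sum_{j=1}^Lk_{j+1}/(k_j+1)$. We show that
\begin{equation}\label{eq:key}
\psi(Z)\le\epsilon+k_1+\Lambda\,\eta(Z).
\end{equation}

Order $[d]$ uniformly at random. Let $E_j$ be the set of the first $k_1+\dots+k_j$ elements, with $E_0=\emptyset$. Put $\bs a^0=\bs a$, and let $\bs a^j$ be the child of $\bs a^{j-1}$ given by $E_j$. The coordinates in $E_j$ do not change after $\bs a^{j-1}$. For each ordering, \eqref{eq:stable} and the chain rule give
\begin{align*}
\psi(Z)-\epsilon&\le h(\bs a^L\mid Z)\\
&\le k_1+\sum_{j=1}^L\ \sum_{i\in E_{j+1}\setminus E_j}h\big(a^j_i\mid\bs a^{j-1}_{E_j},Z\big).
\end{align*}
Fix $j$ with $k_{j+1}>0$. Draw $i$ uniformly from $E_{j+1}\setminus E_j$ and put $J=E_j\cup\{i\}$. Let $Y_g$, $g\in J$, be the inputs of the mixer $c(\bs a^{j-1},J)$. They determine what $a_i^j$ receives, and $\bs a^{j-1}_{E_j}$ determines $Y_{J\setminus\{i\}}$. So the term indexed by $i$ is at most $h(Y_i\mid Y_{J\setminus\{i\}},Z)$. By the chain rule,
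\[
\sum_{g\in J}h(Y_g\mid Y_{J\setminus\{g\}},Z)\le h(Y_J\mid Z)\le\eta(Z).
\]
Given $E_1,\dots,E_{j-1}$ and $J$, the mixer is fixed and $i$ is uniform on the $k_j+1$ elements of $J\setminus E_{j-1}$. The expected term is therefore at most $\eta(Z)/(k_j+1)$. Summing proves \eqref{eq:key}.

\paragraph*{Step 4 (the eavesdropper)}
Starting from $Z=\emptyset$, add a mixer attaining $\eta(Z)$, and do this $\ell$ times. Each addition lowers $\psi$ by exactly $\eta(Z)$, which by \eqref{eq:key} is at least $(\psi(Z)-\epsilon-k_1)/\Lambda$. The terminal of $\bs a$ decodes the key $K$, so for the final set $Z$,
\[
R=h(K\mid Z)\le\psi(Z)\le\epsilon+k_1+d(1-1/\Lambda)^\ell .
\]
For \eqref{eq:conv}, take $\Lambda=2L$, $k_1=\lfloor d/2^L\rfloor$ and
\[
k_{j+1}=\min\{2(k_j+1),\ d-k_1-\dots-k_j\}.
\]
These sum to $d$, since otherwise $k_{L+1}\ge2^L(k_1+1)>d$. For the last assertion, take $k_1=\lfloor d/2\rfloor$, $k_2=\lceil d/2\rceil$ and $\Lambda=1$.
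\end{pf}

For achievability, define
\[
\rho(d,\ell)=\max_{\tau\in\{0,\dots,d\}}\Big(\sum_{j=1}^d\min\Big\{1,\frac\tau j\Big\}-\ell\tau\Big).
\]

\begin{theorem}[Achievability for large $d$]\label{thm:harm}
If all terminals are $d$-vertex connected from $s$, then secure multiple key-cast against $\ell$ nodes is achievable at rate $\rho(d,\ell)/\min\{m,\ell+1\}$. Moreover, $\rho(d,\ell)\ge(d+1)e^{-\ell}-1$.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem:multi}, it suffices to construct a common-key code of rate $\rho(d,\ell)$. Fix a maximizing $\tau$, and put $w_j=\min\{1,\tau/j\}$ and $T=\sum_{j=1}^d w_j$.

\subsection*{Encoding:}
\paragraph*{Step 1}
We lower the edge capacities. For each relay $v$, choose a basis $B(v)$ of $\Pa(v)$. If $|B(v)|=k$, give capacity $w_k$ to one edge from each node of $B(v)$ to $v$. For each terminal, give capacity $1$ to one edge from each of $d$ independent parents. Edges from $s$ to roots get capacity $1$, and all remaining edges get capacity $0$. Each relay now has total incoming capacity at most $\tau$.

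\paragraph*{Step 2}
We show that every cut between $s$ and a terminal $t$ has capacity at least $T$. Let $U$ be the set of nodes of $\W$ on the side of $t$. Scan $U$ in topological order, and let $u_1,\dots,u_b$ be the nodes at which the rank of the scanned set increases.

The cut edges entering $u_j$ have total capacity at least $w_j$. This is clear if $u_j$ is a root. Otherwise let $k=|B(u_j)|$. The nodes scanned before $u_j$ have rank $j-1$ and do not span $u_j$. The set $B(u_j)$ is independent and spans $u_j$, by Lemma~\ref{lem:flat}(a). Hence at least $\max\{1,k-j+1\}$ of its nodes lie outside $U$. If $k\le j$, they contribute at least $w_k\ge w_j$. If $k>j$, they contribute at least $(k-j+1)w_k\ge w_j$, because $j(k-j+1)\ge k$.

If $b<d$, then at least $d-b$ of the chosen parents of $t$ lie outside $U$, and each contributes $1$. In all cases the cut has capacity at least $T$.

\paragraph*{Step 3}
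Choose $n$ so that $nT$ and all capacities multiplied by $n$ are integers. Over a large field, an acyclic network whose minimum cut to every terminal is at least $nT$ has a linear code delivering $nT$ source symbols to all terminals \cite{LYC}. Use such a code to send a uniform $\bs x\in\F^{nT}$.

\subsection*{Decoding:}
Every terminal recovers $\bs x$ and applies $n(T-\ell\tau)$ linear functionals, chosen in the security proof below.

\subsection*{Key-Rate:}
The rate is $T-\ell\tau=\rho(d,\ell)$. The expression maximized in $\rho$ is linear between consecutive integers, so allowing real $\tau\in[0,d]$ does not change the maximum. For $1\le\tau\le d$,
\begin{align*}
\sum_{j=1}^d\min\{1,\tau/j\}&\ge\int_1^{d+1}\min\{1,\tau/y\}\,dy\\
&=\tau-1+\tau\ln\frac{d+1}{\tau}.
\end{align*}
The choice $\tau=(d+1)e^{-\ell}$ gives the stated bound. If this value is below $1$, the bound is trivial.

\subsection*{Security Proof:}
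A set $\beta$ of at most $\ell$ relays sees a space $V_\beta$ of functionals of $\bs x$, of dimension at most $n\ell\tau$. Choose the key functionals one at a time. Require that, for every $\beta$, the new one lie outside the span of $V_\beta$ and the earlier ones. All these spans are proper subspaces, and they do not cover the whole space once $q$ exceeds the number of sets $\beta$. The resulting key is uniform and independent of the view of each $\beta$.
\end{pf}

\section{Multiple Key-Cast for Every $d>\ell$}\label{sec:all}
The code above limits the view of all relays at once, and its rate is positive only when $d$ is exponential in $\ell$. To reach $d=\ell+1$, we work in rounds and let most relays of a round forward everything. Lemma~\ref{lem:color} ensures that each eavesdropped set is nevertheless kept ignorant in a fixed fraction of the rounds. Put
\[
\gamma_\ell=\frac{p_\ell}{3^\ell}=\frac{1}{4\cdot3^\ell\,(2\ell^5\ell!)^{\ell^2}},
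\qquad c_\ell=\frac{\gamma_\ell\, e^{-\ell}}{2(\ell+1)} .
\]

\begin{theorem}[Achievability for every $d>\ell$]\label{thm:main}
Let $d>\ell\ge1$. On every acyclic network whose terminals are $d$-vertex connected from $s$, secure multiple key-cast against $\ell$ nodes is achievable at rate
\begin{equation}\label{eq:main}
R^*=\frac{\max\{\rho(d,\ell),\gamma_\ell\}}{\min\{m,\ell+1\}}\ \ge\ c_\ell\, d .
\end{equation}
\end{theorem}
\begin{pf}
By Theorem~\ref{thm:harm} and Lemma~\ref{lem:multi}, rate $R^*$ is achievable once we have a common-key code of rate $\gamma_\ell$.

\subsection*{Encoding:}
\paragraph*{Step 1}
List colorings $\chi_1,\dots,\chi_{n_0}$, with repetitions, so that a uniformly chosen entry has the distribution of Lemma~\ref{lem:color} and $p_\ell n_0$ is an integer. The list is fixed and public. There is one round per entry, each with an independent tensor $\Theta$. We describe the round with coloring $\chi$.

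\paragraph*{Step 2}
Declare the nodes of $\W$ \emph{active} or \emph{passive} in topological order. A root is active exactly when it is colored.

For a relay or terminal $v$, consider each path from a root to $\Pa(v)$ and take its last node that is active or is a root. Let $\Phi(v)$ be the set of nodes obtained. By construction, $\Phi(v)$ separates $\Pa(v)$. A relay $v$ is active exactly when it is colored and $\Phi(v)$ is not rainbow.

If $\Phi(v)$ is not rainbow, it contains a passive root or two active nodes of the same color.

\paragraph*{Step 3}
The source gives each active root its share and each passive root the tensor $\Theta$. A passive relay or a terminal receives everything its parents hold. An active relay $v$ will receive only functions of $y_v$, and will hold exactly $y_v$.

To see that this is possible, proceed in topological order. Whatever a node of $\Phi(v)$ holds is held by some parent of $v$, since passive relays pass it on. If $\Phi(v)$ contains a passive root, a parent holds $\Theta$ and sends $y_v$. Otherwise $\Phi(v)$ contains active nodes $a\neq b$ of the same color. Parents holding $y_a$ and $y_b$ then send the two messages of Lemma~\ref{lem:share}(b). Nothing else is sent to $v$.

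\subsection*{Decoding:}
For a terminal $t$ we have $|\Phi(t)|\ge r(\Pa(t))>\ell$, so $\Phi(t)$ is not rainbow. Hence $t$ receives $\Theta$ or the shares of two nodes of the same color. By Lemma~\ref{lem:share}(a) it recovers $\Theta$, and so learns the entry $\kappa_j$ of every round $j$. It outputs
\[
K=[\kappa_1,\dots,\kappa_{n_0}]\,\bs G,
\]
where $\bs G$ is an $n_0\times p_\ell n_0$ Vandermonde matrix whose rows have distinct evaluation points.

\subsection*{Key-Rate:}
In each round an edge carries a fixed linear function of $\Theta$, which can be written with $3^\ell$ symbols. The rate is therefore $p_\ell n_0/(3^\ell n_0)=\gamma_\ell$.

If $d\ge2e^\ell$, then $\rho(d,\ell)\ge de^{-\ell}/2$. Otherwise $\gamma_\ell\ge\gamma_\ell de^{-\ell}/2$. This gives the inequality in \eqref{eq:main}.

\subsection*{Security Proof:}
Let $\beta$ be a set of at most $\ell$ relays, and put $F_0=\cl(\beta)$. Then $|\partial F_0|=r(\beta)\le\ell$. In at least $p_\ell n_0$ rounds, both conclusions of Lemma~\ref{lem:color} hold for $F_0$. Consider such a round.

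By (i), all nodes of $\partial F_0$ are colored. For a relay $v\in\partial F_0$, the set $\Phi(v)$ separates $\Pa(v)$, so by (ii) it is not rainbow. Thus every node of $\partial F_0$ is active and sees only its own share.

Every other node of $F_0$ is a relay with all its parents in $F_0$. By induction in topological order, the view of $\beta\subseteq F_0$ in this round is a function of the shares of $\partial F_0$. This set is rainbow, so Lemma~\ref{lem:share} shows that the view is independent of $\kappa$.

The rounds are independent. By Lemma~\ref{lem:ext}, $K$ is uniform and independent of the entire view of $\beta$.
\end{pf}

\begin{remark}
The condition $d>\ell$ cannot be weakened. If $d\le\ell$ and the network consists of $d$ two-edge paths to one terminal, the eavesdropper can observe every relay. Together with Theorem~\ref{thm:conv}, this shows that the best rate guaranteed by terminal connectivity is $0$ for $d\le\ell$, and lies between $c_\ell d$ and $2de^{-\sqrt\ell/4}$ for $d>\ell$.
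\end{remark}

Several sources can be combined as in \cite[Corollary~1]{SL}.

\begin{corollary}[Multiple sources]\label{cor:ms}
Let $\mathcal S$ be a set of independent sources with no incoming edges, and let every terminal be $d$-vertex connected from each of them, where $d>\ell$. Suppose that the eavesdropper observes at most $x<|\mathcal S|$ sources and at most $\ell$ other nodes. Then rate $R^*(|\mathcal S|-x)/|\mathcal S|$ is achievable.
\end{corollary}
\begin{pf}
Each source runs the code of Theorem~\ref{thm:main} in its own time slot. By repetition we may use a common blocklength. For each $\T_i$, the key of an unobserved source is uniform and independent of the view in its slot. Combine the $|\mathcal S|$ keys by Lemma~\ref{lem:ext}, with $k=|\mathcal S|-x$.
\end{pf}

The constant $\gamma_\ell$ is small, so for $d$ close to $\ell$ the bound \eqref{eq:SL} can exceed \eqref{eq:main} on the networks to which it applies. We close by improving it on those networks too. The proof keeps the idea of adding two keys from \cite[Theorem~2]{SL}, but lets each partially-connected node forward a single linear combination of shares.

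\begin{theorem}[Under the structural condition of \cite{SL}]\label{thm:struct}
Let $d>\ell\ge1$ and let all terminals be $d$-vertex connected from $s$. If no $d$-vertex connected node has more than $z\le d-\ell$ partially-connected parents, then secure multiple key-cast is achievable at rate
\[
\max\Big\{d-\ell-z,\ \frac1{\ell+1}\Big\}.
\]
This is strictly larger than \eqref{eq:SL} whenever $\hat d<d$.
\end{theorem}
\begin{pf}
Call the roots and the $d$-vertex connected nodes \emph{full}. Each full node other than a root has at least $d-z$ full parents. After deleting fewer than $d-z$ other full nodes, one can still walk backwards from it to a root through full nodes. By Menger's theorem, all nodes of the subnetwork formed by $s$ and the $d$-vertex connected nodes are $(d-z)$-vertex connected within it.

If $z<d-\ell$, then \cite[Theorem~1]{SL} gives rate $d-z-\ell\ge1$ on this subnetwork. So assume $z=d-\ell$. The same theorem then gives, with one symbol per edge, uniform one-symbol keys $K_i'$ that are secure against $\ell-1$ full nodes. Partially-connected nodes receive nothing in this code.

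For a second key, give each full node $v$ a vector $\bs u_v=(1,\alpha_v,\dots,\alpha_v^\ell)^T$. The $\alpha_v$ are distinct, except that the terminals of $\T_i$ share one vector $\bs u_{\T_i}$. For partially-connected $v$, put $\bs u_v=\sum_{w\in\Pa(v)}\xi_{wv}\bs u_w$.

We choose the $\xi_{wv}$ so that the vectors of the parents of every full non-root node span $\F^{\ell+1}$. For one such node, take $\ell+1$ disjoint paths from roots to its parents, and set $\xi$ to $1$ along them and to $0$ elsewhere. The ends of the paths then carry distinct Vandermonde vectors. So the relevant determinant is a nonzero polynomial in $\xi$. Over a large field, one choice makes all these determinants nonzero.

The source draws an independent uniform symmetric $(\ell+1)\times(\ell+1)$ matrix $\bs M$ and gives $\bs M\bs u_v$ to each root $v$. From each parent $w$, a partially-connected node $v$ receives $\bs M\bs u_w$, and a full node $v$ receives $\bs u_v^T\bs M\bs u_w=\bs u_w^T\bs M\bs u_v$. In both cases $v$ recovers $\bs M\bs u_v$, and a full node learns nothing more. Put
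\[
K_i''=\bs u_{\T_i}^T\bs M\bs u_{\T_i},\qquad K_i=K_i'+K_i'' .
\]
In total each edge carries at most $\max\{2,\ell+1\}=\ell+1$ symbols.

If $\beta$ contains a partially-connected node, it contains at most $\ell-1$ full nodes. Then $K_i'$ is uniform given the view and $\bs M$. Otherwise let $\bs f\in\F^{\ell+1}$ be the coefficient vector of $\prod_{v\in\beta}(y-\alpha_v)$. Adding multiples of $\bs f\bs f^T$ to $\bs M$ fixes the view and $K_i'$, and shifts $K_i''$ through all of $\F$. In both cases $K_i$ is uniform and independent of the view.

Finally, if $\hat d<d$, then \eqref{eq:SL} is at most $(d-\ell-z+1)/(d+1)$. This is below $1$, and for $z=d-\ell$ it is below $1/(\ell+1)$.
\end{pf}

\begin{thebibliography}{99}
\bibitem{LE0} M. Langberg and M. Effros, ``Network coding multicast key-capacity,'' arXiv:2202.03918, 2022.
\bibitem{LE} M. Langberg and M. Effros, ``Multiple key-cast over networks,'' arXiv:2302.03524, 2023.
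\bibitem{SL} R. Sayyari and M. Langberg, ``Secure (multiple) key-cast over networks: Multiple eavesdropping nodes,'' arXiv:2605.12209, 2026.
\bibitem{DDWY} D. Dolev, C. Dwork, O. Waarts, and M. Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol.~40, 1993.
\bibitem{LE2} M. Langberg and M. Effros, ``Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes,'' 2024.
\bibitem{SL2} R. Sayyari and M. Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.
\bibitem{SRR} N. B. Shah, K. V. Rashmi, and K. Ramchandran, ``Distributed secret dissemination across a network,'' arXiv:1207.0120.
\bibitem{RSK} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
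\bibitem{Blom} R. Blom, ``An optimal class of symmetric key generation systems,'' in \emph{Proc. EUROCRYPT}, 1984.
\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.
\bibitem{Dim} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Per} H. Perfect, ``Applications of Menger's graph theorem,'' \emph{J. Math. Anal. Appl.}, vol.~22, 1968.
\bibitem{Mas} J. H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc.}, vol.~25, 1972.
\bibitem{KW} S. Kratsch and M. Wahlstr\"om, ``Representative sets and irrelevant vertices: New tools for kernelization,'' \emph{J. ACM}, vol.~67, 2020.
\bibitem{Marx} D. Marx, ``Parameterized graph separation problems,'' \emph{Theoret. Comput. Sci.}, vol.~351, 2006.
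\bibitem{MR} D. Marx and I. Razgon, ``Fixed-parameter tractability of multicut parameterized by the size of the cutset,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
\bibitem{Chor} B. Chor, O. Goldreich, J. H{\aa}stad, J. Friedman, S. Rudich, and R. Smolensky, ``The bit extraction problem or $t$-resilient functions,'' in \emph{Proc. IEEE FOCS}, 1985.
\bibitem{LYC} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\end{thebibliography}

\end{document}
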